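# Depth Shortens Task Descriptors: A Sharp Law for Exact In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A description of the input distribution can help a Transformer learn in context even though it says nothing about the target function. Huang and Ge (2024) showed this for one layer and one descriptor, the input mean. We determine how long such a description must be as a function of depth.

We consider noiseless linear regression in dimension $d$, with centered Gaussian inputs whose covariance varies across tasks within a bounded range. The descriptor is an arbitrary real vector depending on the covariance, and it enters through a locally Lipschitz embedding. For $L$ layers of linear or softmax attention, with any width and any number of heads, the shortest descriptor that gives zero loss with infinitely many examples has length $d^2/(3^L-1)$, up to an additive $d$. Thus each layer divides the length by about three while $3^L\ll d$, whereas extra heads and width save at most $d+1$ numbers. The same law governs exact prediction from finitely many examples with linear or ReLU attention and ReLU feed-forward networks, when the descriptor may depend on the example inputs.

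The lower bound rests on a nearly sharp bound on the dimension of the set where a polynomial of given degree inverts a matrix. Our results concern exact representation and do not address training.

## 1. Introduction

A prompt usually contains both examples and a description of the task. Most theory of in-context learning (ICL) concerns the examples. In the linear regression setting of Garg et al. (2022), one linear attention layer performs a step of preconditioned gradient descent (von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2024). The preconditioner is stored in the weights, so the prediction is biased when the input distribution changes between tasks.

Two remedies are known. The first is a description. Huang and Ge (2024; 2025) put the input mean in the prompt. They proved that gradient flow teaches one layer to standardize the inputs with it, which removes the bias. Their descriptor is independent of the regression vector, so its value is computational: it does work that the network would otherwise have to do.

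The second remedy is depth. Deep Transformers can implement fast iterations for matrix inversion (Fu et al., 2024; Vladymyrov et al., 2024). Gatmiry et al. (2024) showed that, without a descriptor, the depth needed for constant accuracy is logarithmic in the condition number.

This raises the question of how the two remedies trade off. *How much description does one layer replace?* We answer it for exact prediction when the input covariance varies. We optimize over all descriptors of the covariance and all attention-only networks with a locally Lipschitz embedding. With infinitely many examples, the optimal lengths for one, two, three and four layers are
$$
d^2/2,\qquad d^2/8,\qquad d^2/26,\qquad d^2/80,
$$
each up to an additive $d$. In general the length is $d^2/(3^L-1)$, with the same error. The descriptor that attains it standardizes the inputs only partially, and the layers finish the job.

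The main difficulty is the lower bound. One wide layer can read the whole covariance matrix, so lower bounds on matrix-vector queries (Braverman et al., 2020; Dereziński et al., 2026) do not apply. It is well known that a linear attention layer at most triples polynomial degree. Depth lower bounds exploit degree growth along a one-parameter family of tasks, as in Gatmiry et al. (2024) and, for compressed contexts in reinforcement learning, Zhao et al. (2026). But a single descriptor coordinate can reveal that parameter. We instead bound the dimension of *every* set of matrices on which a low-degree polynomial equals the inverse (Theorem 3.4). To our knowledge, this bound is new.

Other work studies prompts that carry prior information about the regression vector (Chang et al., 2025) and measures their worth in examples (Nguyen et al., 2026). That benefit is statistical and complements the one studied here.

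## 2. Setup: Covariance-Varying Linear Regressions

Fix $\kappa>1$ and let $\mathcal K=\{\Sigma: I_d\preceq\Sigma\preceq\kappa I_d\}$. A *descriptor map* of length $k$ is any function $\varphi:\mathcal K\to\mathbb R^k$. We assume nothing about its regularity.

**Input sequence for covariance $\Sigma$.**

1. Set $z=\varphi(\Sigma)$ and draw $w\sim\mathcal N(0,I_d)$.
2. Draw $x_1,\dots,x_n,x_{\rm q}$ independently from $\mathcal N(0,\Sigma)$ and set $y_i=w^\top x_i$.
3. Return $(z,x_1,y_1,\dots,x_n,y_n,x_{\rm q})$.

**Embedding.** Put $u_i=(x_i,y_i,1)$ and $u_{\rm q}=(x_{\rm q},0,1)$. Each $u$ is embedded as the token
$$
h=F(z)\,u\in\mathbb R^p,
$$
where $F:\mathbb R^k\to\mathbb R^{p\times(d+2)}$ is locally Lipschitz. For example, $F$ may be a ReLU network of any size. Some regularity of $F$ is needed, since otherwise the digits of one real number could encode all of $\Sigma$. The embedding $h=(z,x,y)$ of Huang and Ge is a special case.

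**Model architecture.** A model consists of $F$, followed by $L\ge1$ attention layers and a linear readout $\hat y=v^\top h_{\rm q}$. Each layer adds to every token $h$ the outputs of finitely many heads. A linear head and a softmax head output, respectively,
$$
W^{PV}\,\frac1n\sum_{i=1}^n h_i\,(h_i^\top W^{KQ}h)
\qquad\text{and}\qquad
W^{PV}\,\frac{\frac1n\sum_{i=1}^n h_i\exp(h_i^\top W^{KQ}h)}{\frac1n\sum_{i=1}^n\exp(h_i^\top W^{KQ}h)}. \tag{1}
$$
The width $p$, the number of heads and the weights are unrestricted.

**Loss.** Let
$$
\ell_n(\Sigma,z)=\tfrac1d\,\mathbb E\big[(\hat y-w^\top x_{\rm q})^2\big].
$$
We define $\ell_\infty$ by replacing the averages in (1) with expectations over an example. For linear attention, $\hat y$ is a polynomial in the empirical moments, so $\ell_\infty=\lim_n\ell_n$. For softmax attention, this is the infinite-prompt model of Castin et al. (2025) and Boursier and Boyer (2026).

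**Descriptor length.** Let $k^*(d,L)$ be the least $k$ for which some $L$-layer model and some descriptor map of length $k$ satisfy $\ell_\infty(\Sigma,\varphi(\Sigma))=0$ for all $\Sigma\in\mathcal K$.

We will use the quantities
$$
m_L=\frac{3^L-1}{2},\qquad T(d,m)=\sum_{i\ge1}\max(d-im,0).
$$
Write $d=sm+b$ with $0\le b<m$. Then
$$
T(d,m)=ds-m\,\frac{s(s+1)}2=\frac{d^2}{2m}-\frac d2+\frac{b(m-b)}{2m},
$$
and hence
$$
\frac{d^2}{2m}-\frac d2\;\le\; T(d,m)\;\le\;\frac{d^2}{2m}. \tag{2}
$$

## 3. Depth Shortens Task Descriptors

**Theorem 3.1 (Main result).** *Let $d,L\ge1$ and $T=T(d,m_L)$. The following hold in the setting of Section 2.*

**(a)** *If $k<T$, then for every $L$-layer model, Lebesgue-almost every $\Sigma\in\mathcal K$ satisfies $\ell_\infty(\Sigma,z)>0$ for all $z\in\mathbb R^k$.*

**(b)** *For $k=T+d$, there are an $L$-layer model with affine $F$ and a Lipschitz descriptor map such that $\ell_\infty(\Sigma,\varphi(\Sigma))=0$ on $\mathcal K$. With linear heads, this model also satisfies*
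$$
\ell_n(\Sigma,\varphi(\Sigma))\le C_{\kappa,L}\,d/n\qquad\text{for all }n\ge d\text{ and }\Sigma\in\mathcal K,
$$
*where $C_{\kappa,L}$ depends only on $\kappa$ and $L$.*

**(c)** *For $k=T+d+1$, zero loss $\ell_\infty$ on $\mathcal K$ is attained with one head per layer and width $d+1$, using a possibly discontinuous descriptor map.*

*In (b) and (c) the heads can be all linear or all softmax. In particular,*
$$
\Big|\,k^*(d,L)-\frac{d^2}{3^L-1}\,\Big|\le d .
$$

*Remark 3.2.* Part (a) gives failure on almost every task. Fix a model with $k<T$, a radius $R$, and a distribution of $\Sigma$ that has a density. The function $\min_{\|z\|\le R}\ell_\infty(\Sigma,z)$ is continuous and almost everywhere positive. Its mean is therefore a positive lower bound on the average loss of all descriptor maps bounded by $R$.

*Remark 3.3.* Suppose that the descriptor may only be concatenated to the tokens, so that $h=(z,x,y,1,0,\dots,0)$. Part (a) still applies. The embedding in (b) only needs $y$ and the products $z_ax_b$. One linear layer computes these products, using value $z_a$, key $1$ and query $x_b$. So with linear attention, concatenation costs at most one layer, and the optimal length is still $\Theta(d^2/3^L)$ for $9\le3^L\le d$.

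**Partial standardization.** We first explain the construction in (b). Let $m=m_L$. Suppose that the descriptor specifies an invertible matrix $C$ and that the embedding replaces $x$ by $\tilde x=Cx$. Put $\tilde w=C^{-\top}w$ and $A=C\Sigma C^\top$. For every polynomial $r$ of degree at most $m$ with $r(0)=1$, there are $L$ layers whose prediction is
$$
\hat y=w^\top x_{\rm q}-\tilde w^\top r(A)\,\tilde x_{\rm q}. \tag{3}
$$
Full standardization makes $A=I$ and takes $d(d+1)/2$ numbers. But (3) is exact as soon as every eigenvalue of $A$ is one of the $m$ roots of $r$.

We show that a symmetric *block-diagonal* $C$ with $m$ blocks achieves this. Take block sizes $d_1,\dots,d_m$ as equal as possible, discarding empty blocks. The number of free entries of $C$ is then
$$
\sum_j\frac{d_j(d_j+1)}2=T(d,m)+d. \tag{4}
$$

Preconditioning to leave few eigenvalues is a classical idea (Murphy et al., 2000), and finding $C$ is a block version of the multiplicative inverse eigenvalue problem (Friedland, 1977). For generic matrices, a representation of the inverse with $O(d^2/m)$ stored numbers and degree $O(m)$ is also implicit in the block Krylov formulas of Eberly et al. (2007).

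**Why no other mechanism does much better.** Wide models can compute far more than (3). Let $G=\mathbb E[u_iu_i^\top]$, and let $g_1,g_2,g_3$ be monomials in its entries. A linear head with value $g_1u_a$, key $g_2u_b$ and query $g_3u_c$ returns $g_1g_2g_3G_{ab}u_c$, where the subscripts now denote coordinates. By induction, $L$ layers can multiply a coordinate of the query by any polynomial of degree at most $m_L$ in the entries of $G$.

This freedom matters. Once $m_L\ge d$, Cramer's rule shows that the single number $z=1/\det\Sigma$ is enough: embed $y$ as $zy$ and predict $x_{\rm q}^\top\operatorname{adj}(\Sigma)\,\mathbb E[x\,zy]$. A lower bound must therefore handle arbitrary polynomials.

**Theorem 3.4 (Where a polynomial can invert a matrix).** *Let $P$ be a matrix-valued polynomial of degree at most $m-1$ in the entries of $A$. Every irreducible component of $\{A:P(A)A=I_d\}$ has codimension*

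1. *at least $T(d,m)$, if $A$ ranges over the complex symmetric $d\times d$ matrices;*
2. *at least $2T(d,m)$, if $A$ ranges over the complex $n\times d$ matrices, where $n\ge d$.*

The first bound is sharp up to an additive $d$. Indeed, on the orthogonal conjugacy class of a matrix with $m$ distinct nonzero eigenvalues of multiplicities $d_1,\dots,d_m$, the inverse is a polynomial of degree at most $m-1$. This class has the codimension in (4).

The idea of the proof is as follows. On the set in question, the singular values of $A$ cannot be much smaller than $\|A\|^{-(m-1)}$. So a potential that rewards small singular values and suitably penalizes $\|A\|$ attains a maximum there. At the maximum, we find $T(d,m)$ complex directions along which the singular values repel each other enough to raise the potential. The set cannot contain a curve through that point in the span of those directions. Counting Hessian directions at a critical point on a complex variety goes back to Andreotti and Frankel (1959).

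## 4. Finite Prompts and Feed-Forward Layers

The same law holds for exact prediction from a finite prompt, even with feed-forward layers. Extend the linear-attention model as follows. Each attention score may pass through a ReLU, as in Bai et al. (2023). Tokenwise ReLU networks of any size may be inserted anywhere. Fixed positional encodings and attention masks are allowed. We call the result a *ReLU Transformer*, and $L$ counts only its attention layers.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. We say that $z$ *solves* $X$ if $\hat y=w^\top x_{\rm q}$ for all $w$ and $x_{\rm q}$. The descriptor may now depend on all of $X$.

**Theorem 4.1.** *Let $n\ge d$. If $k<d^2/(3^L-1)-d$, then for every $L$-layer ReLU Transformer, almost no $X$ is solved by any $z\in\mathbb R^k$. Conversely, for some $k\le d^2/(3^L-1)+d$, there is an $L$-layer linear-attention model for which every $X$ with $X^\top X/n\in\mathcal K$ is solved by some $z\in\mathbb R^k$.*

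## 5. Conclusions and Limitations

For exact in-context regression with varying covariance, description and depth trade off at a definite rate. The optimal descriptor length is $d^2/(3^L-1)$ up to an additive $d$. Partial standardization attains it, and heads and width change it by at most $d+1$.

The lower bounds concern zero error, and length is counted in real numbers. We do not quantify the positive loss below the threshold. It can be very small, since a Chebyshev polynomial in (3) gives a loss that decays doubly exponentially in $L$ with no descriptor. The sharp tradeoff between bits and accuracy remains open.

Our constant $C_{\kappa,L}$ grows quickly with $L$, the embedding in Theorem 3.1(c) may be very large, and the softmax results are for infinite prompts. We also do not show that training finds our constructions.

## References

Ahn, K., Cheng, X., Daneshmand, H., and Sra, S. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.

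Andreotti, A. and Frankel, T. The Lefschetz theorem on hyperplane sections. *Annals of Mathematics*, 69, 1959.

Bai, Y., Chen, F., Wang, H., Xiong, C., and Mei, S. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

Boursier, E. and Boyer, C. Softmax as linear attention in the large-prompt regime: A measure-based perspective. *ICML*, 2026.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Castin, V., Ablin, P., Carrillo, J. A., and Peyré, G. A unified perspective on the dynamics of deep Transformers. Preprint, 2025.

Chang, X., Li, Y., Kara, M., Oymak, S., and Roy-Chowdhury, A. K. Provable benefits of task-specific prompts for in-context learning. arXiv:2503.02102, 2025.

Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

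Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., and Villard, G. Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*, 2007.

Friedland, S. Inverse eigenvalue problems. *Linear Algebra and its Applications*, 17, 1977.

Fu, D., Chen, T.-Q., Jia, R., and Sharan, V. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can Transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

Gatmiry, K., Saunshi, N., Reddi, S. J., Jegelka, S., and Kumar, S. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

Huang, R. and Ge, R. Task descriptors help Transformers learn linear models in-context. *ICML Workshop on In-Context Learning*, 2024. Conference version: *ICLR*, 2025.

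Murphy, M. F., Golub, G. H., and Wathen, A. J. A note on preconditioning for indefinite linear systems. *SIAM Journal on Scientific Computing*, 21, 2000.

Nguyen, B., Jiang, B., and Kong, L. Is a description worth a thousand demonstrations? arXiv:2611.25560, 2026.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vladymyrov, M., von Oswald, J., Sandler, M., and Ge, R. Linear Transformers are versatile in-context learners. *NeurIPS*, 2024.

von Oswald, J., Niklasson, E., Randazzo, E., Sacramento, J., Mordvintsev, A., Zhmoginov, A., and Vladymyrov, M. Transformers learn in-context by gradient descent. *ICML*, 2023.

Zhang, R., Frei, S., and Bartlett, P. L. Trained Transformers learn linear models in-context. *JMLR*, 25, 2024.

Zhao, Y., Mo, Y., Wang, Z., Tang, B., Xu, C., and Kong, F. Provable Transformer context compression for in-context reinforcement learning. arXiv:2610.20004, 2026.

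## A. Omitted proofs

Throughout, $\|\cdot\|$ is the operator norm and $A^*$ is the conjugate transpose. Singular values are listed in **increasing** order, $\sigma_1(A)\le\dots\le\sigma_d(A)$.

### A.1. Proof outline

We state five lemmas, deduce the theorems from them, and then prove the lemmas. The first turns a model into a polynomial.

**Lemma A.1.** *For every $L$-layer model of Section 2, there are matrix-valued polynomials $P_z$ of degree at most $m_L-1$, with coefficients locally Lipschitz in $z$, such that*
$$
\ell_\infty(\Sigma,z)\ge\tfrac1d\|P_z(\Sigma)\Sigma-I\|_F^2\qquad\text{for all }\Sigma\in\mathcal K .
$$

The second turns a codimension bound into a bound on descriptor length.

**Lemma A.2.** *Let $\mathcal M$ be the space of real symmetric $d\times d$ matrices or of real $n\times d$ matrices. Suppose that $\{A\in\mathcal M:P(A)A=I\}$ has codimension at least $c$ for every $P$ of degree less than $m$. Let $(P_z)_{z\in\mathbb R^k}$ be a locally Lipschitz family of such polynomials. If $k<c$, then $\{A:P_z(A)A=I\text{ for some }z\}$ is a null set.*

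The third is the local step in Theorem 3.4. Here $E_{ij}$ denotes a matrix unit.

**Lemma A.3.** *Let $A_0=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $0<\sigma_1\le\dots\le\sigma_d$, and let $\omega_1\ge\dots\ge\omega_d>0$. Define*
$$
f(A)=\sum_i\omega_i\sigma_i(A)^2,\qquad c_i=\omega_i\sigma_i^2,\qquad \mathcal J=\{(i,j):i<j,\ c_i>c_j\}.
$$
*Let $\mathcal L$ be the complex span of the matrices $E_{ij}$ and $E_{ji}$ with $(i,j)\in\mathcal J$. If a complex algebraic set $Z\subset A_0+\mathcal L$ contains $A_0$ and has positive dimension there, then $f(A)<f(A_0)$ for some $A\in Z$.*

The last two give the construction.

**Lemma A.4.** *For all $m$ and $\kappa$ there is $t\in(0,1)$ with the following property. For every $d$ and every partition of the coordinates into at most $m$ blocks, there is a Lipschitz map $\Sigma\mapsto C$ from $\mathcal K$ to the block-diagonal positive definite matrices such that*
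$$
\operatorname{spec}(C\Sigma C)\subset\{1,t^2,\dots,t^{2(m-1)}\}.
$$
*Moreover, $\|C\|$ and $\|C^{-1}\|$ are bounded in terms of $m$ and $\kappa$ only.*

**Lemma A.5.** *Let $r$ be a real polynomial of degree at most $m_L$ with $r(0)=1$. There are $L$ layers and a readout, not depending on $C$, that map the zero-padded tokens $(Cx,y)$ to the prediction (3). For $n=\infty$, this holds with linear or softmax heads and $A=C\Sigma C^\top$. For finite $n$, it holds with linear heads and $A=C\hat\Sigma C^\top$, where $\hat\Sigma=X^\top X/n$.*

### A.2. Proofs of the theorems

*Proof of Theorem 3.4.* We may assume $m\le d$, since otherwise $T(d,m)=0$. Let $V$ be an irreducible component. For $A\in V$, the identity $P(A)A=I$ gives
$$
\sigma_1(A)^{-2}\le\|P(A)\|^2\le C_P\,(1+\|A\|_F^2)^{m-1}. \tag{5}
$$

*Step 1: an extremal point.* Put
$$
s=\lfloor d/m\rfloor,\qquad\alpha_i=\max(s+1-i,0),\qquad a=\sum_{i=1}^d\alpha_i=\frac{s(s+1)}2,\qquad\Gamma=(m-1)a+1,
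$$
and define on $V$ the continuous function
$$
\psi(A)=-\sum_{i=1}^d\alpha_i\log\sigma_i(A)^2-\Gamma\log\Big(1+\sum_{i=1}^d\sigma_i(A)^2\Big).
$$
By (5), $\psi(A)\le a\log C_P-\log(1+\|A\|_F^2)$. Since $V$ is closed, $\psi$ attains its maximum at some $A_0\in V$. Write
$$
\sigma_i=\sigma_i(A_0),\qquad\gamma=\frac{\Gamma}{1+\|A_0\|_F^2},\qquad\omega_i=\frac{\alpha_i}{\sigma_i^2}+\gamma .
$$
The $\omega_i$ are positive and nonincreasing. Define $f$, $c_i$, $\mathcal J$ and $\mathcal L$ from these numbers as in Lemma A.3.

As a function of the vector of squared singular values, $\psi$ is convex, and its gradient at $(\sigma_i^2)_i$ is $-\omega$. Therefore
$$
0\ge\psi(A)-\psi(A_0)\ge f(A_0)-f(A)\qquad\text{for all }A\in V. \tag{6}
$$
So $A_0$ minimizes $f$ on $V$.

*Step 2: counting pairs.* We have $c_j=\alpha_j+\gamma\sigma_j^2>\alpha_j$ and
$$
\sum_jc_j=a+\gamma\|A_0\|_F^2<a+\Gamma=ma+1 .
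$$
Fix $j$. The positive values of $\alpha$ are $1,\dots,s$, so at least $s-c_j$ indices $i$ satisfy $\alpha_i>c_j$. Each such $i$ has $\alpha_i>\alpha_j$, hence $i<j$. It also has $c_i>\alpha_i>c_j$. Thus $(i,j)\in\mathcal J$. Summing over $j$ gives
$$
|\mathcal J|\ge ds-\sum_jc_j>ds-ma-1=T(d,m)-1 .
$$
Hence $|\mathcal J|\ge T(d,m)$.

*Step 3: intersecting.* In the symmetric case, the Takagi factorization gives $A_0=U\operatorname{diag}(\sigma)U^\top$ with $U$ unitary. The linear change of variables $A\mapsto U^*A\bar U$ preserves symmetry and singular values. So in (6) we may assume $A_0=\operatorname{diag}(\sigma)$.

The symmetric matrices in $\mathcal L$ form a subspace $\mathcal L'$ of dimension $|\mathcal J|$. If $\operatorname{codim}V<|\mathcal J|$, then $V\cap(A_0+\mathcal L')$ has positive dimension at $A_0$, by the affine dimension theorem. Lemma A.3 then contradicts (6). Hence $\operatorname{codim}V\ge T(d,m)$.

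In the rectangular case, use the singular value decomposition to bring $A_0$ to $\operatorname{diag}(\sigma)$ followed by $n-d$ zero rows. Apply the same argument with all of $\mathcal L$, padded by zero rows. This space has dimension $2|\mathcal J|$. ∎

*Proof of Theorem 3.1.* Write $m=m_L$.

**(a)** By Lemma A.1, $\ell_\infty(\Sigma,z)=0$ implies $P_z(\Sigma)\Sigma=I$. The real points of a complex algebraic set of dimension $e$ have real dimension at most $e$. So by Theorem 3.4, Lemma A.2 applies with $c=T$.

**(b)** Apply Lemma A.4 to the balanced partition, and let $z$ list the free entries of $C$. By (4), $k=T+d$. The embedding $(Cx,y)$ is affine in $z$. Apply Lemma A.5 with
$$
r(\lambda)=\prod_{j=0}^{m-1}(1-\lambda/t^{2j}).
$$
The matrix $C\Sigma C$ is symmetric and its eigenvalues are roots of $r$. Hence $r(C\Sigma C)=0$ and $\ell_\infty=0$.

For finite $n$, (3) gives
$$
\ell_n\le\kappa\,\|C\|^2\|C^{-1}\|^2\;\mathbb E\|r(C\hat\Sigma C)-r(C\Sigma C)\|^2 .
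$$
Let $\varepsilon=\|\hat\Sigma-\Sigma\|$. The last norm is $O_{\kappa,L}(\varepsilon+\varepsilon^m)$. For $n\ge d$, the Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives $\mathbb E\,\varepsilon^{2j}=O_{\kappa,j}((d/n)^j)$ for every $j\ge1$. The claim follows.

**(c)** We use layers of the GD++ type (von Oswald et al., 2023) on the tokens $(\tilde x,y)\in\mathbb R^{d+1}$. Layer $l+1$ has $W^{PV}=-\gamma_lI$, and $W^{KQ}$ is the projection onto the first $d$ coordinates. Define
$$
r_0=1,\qquad r_{l+1}(\lambda)=r_l(\lambda)\big(1-\gamma_l\lambda\,r_l(\lambda)^2\big).
$$
By induction, after $l$ layers an example token and the query token are
$$
\big(r_l(A)\tilde x,\ \tilde w^\top r_l(A)\tilde x\big)\qquad\text{and}\qquad\big(r_l(A)\tilde x_{\rm q},\ \tilde w^\top(r_l(A)-I)\tilde x_{\rm q}\big).
$$
The example tokens are centered Gaussians, so linear and softmax heads agree by (7) below. Reading the last coordinate with a minus sign gives (3) with $r=r_L$.

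Suppose that $r_l$, which has degree $m_l$, has $m_l$ distinct positive roots. For large $\gamma_l$, the equation $\lambda r_l(\lambda)^2=1/\gamma_l$ has one positive solution near $0$ and two near each root of $r_l$. Then $r_{l+1}$ has $3m_l+1=m_{l+1}$ distinct positive roots. We may therefore choose the $\gamma_l$ so that $r_L$ has distinct positive roots $\lambda_1,\dots,\lambda_m$.

Let $\Lambda=\operatorname{diag}(\lambda_jI_{d_j})$. For invertible symmetric block-diagonal $B$ and skew-symmetric $K$, consider the map
$$
(B,K)\mapsto B^{-1}e^K\Lambda e^{-K}B^{-1}.
$$
Its derivative at $(I,0)$ is $(\dot B,\dot K)\mapsto-2\Lambda\dot B+[\dot K,\Lambda]$. This is onto the symmetric matrices: the first term gives the diagonal blocks and the second gives the others. So the image of the map contains a neighborhood of $\Lambda$.

Given $\Sigma_0\in\mathcal K$, put $C_0=\Lambda^{1/2}\Sigma_0^{-1/2}$. For every $\Sigma$ near $\Sigma_0$, the matrix $C_0\Sigma C_0^\top$ lies in that neighborhood. Hence some $C=BC_0$ satisfies $r_L(C\Sigma C^\top)=0$. By compactness, finitely many matrices $C_1,\dots,C_J$ serve all of $\mathcal K$ in this way.

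Let $z=(B,j)$, which has length $T+d+1$. Let the embedding apply $BC_j$ to $x$, where $C_j$ is extended piecewise linearly to real $j$. This $F$ is locally Lipschitz, and the loss is zero.

The bound on $k^*(d,L)$ follows from (a), (b) and (2). ∎

*Proof of Theorem 4.1.* There are finitely many on/off patterns $\pi$ of the ReLUs. Once a pattern is fixed, each feed-forward network is affine and each attention layer has degree at most three. The output is then a polynomial $g_{\pi,z}(X,y,x_{\rm q})$ of degree at most $3^L$, with coefficients locally Lipschitz in $z$.

Write the part of $g_{\pi,z}$ that has degree exactly one in $y$ and in $x_{\rm q}$ as $x_{\rm q}^\top P_{\pi,z}(X)\,y$. Then
$$
\deg P_{\pi,z}\le3^L-2=2m_L-1 .
$$

Suppose that $z$ solves $X$. Some pattern $\pi$ occurs on a set of pairs $(w,x_{\rm q})$ of positive measure. Hence $g_{\pi,z}(X,Xw,x_{\rm q})=w^\top x_{\rm q}$ as polynomials in $(w,x_{\rm q})$. Comparing bilinear parts gives $P_{\pi,z}(X)X=I_d$.

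Now apply Theorem 3.4 and Lemma A.2 to each pattern, with
$$
c=2T(d,2m_L)\ge\frac{d^2}{3^L-1}-d .
$$
This proves the first claim. For the converse, use the model of Theorem 3.1(b) with $z=\varphi(X^\top X/n)$. It is exact by Lemma A.5. ∎

### A.3. Proofs of the lemmas

*Proof of Lemma A.1.* Fix $\Sigma$, $w$ and $z$. Let $e$ be the last coordinate vector of $\mathbb R^{d+2}$. An example $u_i$ is a degenerate Gaussian with mean $e$ and second moment
$$
G=\begin{pmatrix}\Sigma&\Sigma w&0\\ w^\top\Sigma&w^\top\Sigma w&0\\0&0&1\end{pmatrix}.
$$
We claim that after $l$ layers every token, including the query, equals $M_lu$, where $M_l$ is a polynomial of degree at most $m_l$ in $G$. Its coefficients are polynomials in the entries of $F(z)$. This holds for $M_0=F(z)$.

A linear head adds $W^{PV}M_lGM_l^\top W^{KQ}M_l$ to $M_l$. For any Gaussian vector $h$ and fixed $\xi$,
$$
\frac{\mathbb E[h\exp(h^\top\xi)]}{\mathbb E[\exp(h^\top\xi)]}=\mathbb Eh+\operatorname{Cov}(h)\,\xi. \tag{7}
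$$
Since $e^\top u=1$ for every token, a softmax head adds
$$
W^{PV}M_l\big[ee^\top+(G-ee^\top)M_l^\top W^{KQ}M_l\big].
$$
In both cases the degree is at most $3m_l+1=m_{l+1}$, which proves the claim.

It follows that $\hat y=x_{\rm q}^\top g+g_0$, where $g\in\mathbb R^d$ and $g_0\in\mathbb R$ are polynomials of degree at most $m_L$ in the three arguments $(\Sigma,\Sigma w,w^\top\Sigma w)$. The query is centered and has covariance $\Sigma\succeq I$. Together with Bessel's inequality for the orthonormal functions $w_1,\dots,w_d$, this gives
$$
d\,\ell_\infty\ge\mathbb E_w\|g-w\|^2\ge\big\|\mathbb E_w[g\,w^\top]-I\big\|_F^2 .
$$
Let $\partial_2$ and $\partial_3$ denote the Jacobians in the second and third arguments. Gaussian integration by parts gives
$$
\mathbb E_w[g\,w^\top]=P_z(\Sigma)\,\Sigma,\qquad P_z(\Sigma):=\mathbb E_w\big[\partial_2g+2(\partial_3g)\,w^\top\big].
$$
All three arguments are linear in $\Sigma$, so $\deg P_z\le m_L-1$. The coefficients of $P_z$ are polynomials in $F(z)$, hence locally Lipschitz in $z$. ∎

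*Proof of Lemma A.2.* Let $N=\dim\mathcal M$. The polynomials of degree less than $m$ form a finite-dimensional space $\mathcal P$. The set $S=\{(P,A):P(A)A=I\}$ is real algebraic, and its fibers over $\mathcal P$ have dimension at most $N-c$.

Apply $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), with the coordinates of $P$ listed first. It partitions $S$ into finitely many cells, each parametrized by a $C^1$ map
$$
(P,\xi)\mapsto(P,\chi(P,\xi)),\qquad P\in\mathcal B,\quad\xi\in(0,1)^e .
$$
Here $\mathcal B$ is a $C^1$ submanifold of $\mathcal P$. The number $e$ is the dimension of the fibers of the cell, so $e\le N-c$.

The set in the lemma is therefore covered by the images of finitely many maps $(z,\xi)\mapsto\chi(P_z,\xi)$. Each is locally Lipschitz on a subset of $\mathbb R^{k+e}$. Its image has Hausdorff dimension at most $k+e<N$, and so is null. ∎

*Proof of Lemma A.3.* Let $\Omega=\operatorname{diag}(\omega)$ and $S=A_0^2$. The weights are nonincreasing and the singular values are nondecreasing. So Ky Fan's minimum principle gives, for every skew-Hermitian $K$,
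$$
f(A)\le\operatorname{tr}\big(\Omega\,e^{-K}A^*A\,e^{K}\big). \tag{8}
$$
Take $A=A_0+X$ with $X\in\mathcal L$. Then $A^*A=S+H+X^*X$, where
$$
H=A_0X+X^*A_0,\qquad H_{ij}=\sigma_iX_{ij}+\sigma_j\overline{X_{ji}} .
$$
For $(i,j)\in\mathcal J$, set $K_{ij}=\theta_{ij}H_{ij}$ and $K_{ji}=-\overline{K_{ij}}$, with real constants $\theta_{ij}$ chosen below. Set all other entries of $K$ to zero.

We expand (8) in $X$. The constant term is $f(A_0)$. The first-order term $\operatorname{tr}\Omega(H+[S,K])$ vanishes, because $H$ and $[S,K]$ have zero diagonal. Hence
$$
f(A_0+X)\le f(A_0)+q(X)+O(\|X\|^3), \tag{9}
$$
where $q$ is the real quadratic form
$$
q(X)=\operatorname{tr}\Omega\big(X^*X+[H,K]+\tfrac12[[S,K],K]\big).
$$

For Hermitian $B$,
$$
\operatorname{tr}\Omega[B,K]=-2\sum_{i<j}(\omega_i-\omega_j)\operatorname{Re}\big(B_{ij}\overline{K_{ij}}\big).
$$
Put $\delta_{ij}=\sigma_j^2-\sigma_i^2\ge0$, so that $[S,K]_{ij}=-\delta_{ij}K_{ij}$. Applying the last identity to $B=H$ and $B=[S,K]$ gives
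$$
q(X)=\sum_{(i,j)\in\mathcal J}\Big(\omega_j|X_{ij}|^2+\omega_i|X_{ji}|^2-\eta_{ij}|H_{ij}|^2\Big),\qquad\eta_{ij}=(\omega_i-\omega_j)(2\theta_{ij}-\delta_{ij}\theta_{ij}^2).
$$
Replacing $X$ by $\mathrm iX$ reverses the sign of the cross term in $|H_{ij}|^2$. Therefore
$$
\frac{q(X)+q(\mathrm iX)}2=\sum_{(i,j)\in\mathcal J}\Big((\omega_j-\eta_{ij}\sigma_i^2)|X_{ij}|^2+(\omega_i-\eta_{ij}\sigma_j^2)|X_{ji}|^2\Big). \tag{10}
$$

We now choose $\theta_{ij}$ to make both coefficients in (10) negative.

- If $\delta_{ij}>0$, take $\theta_{ij}=1/\delta_{ij}$. Then $\eta_{ij}=(\omega_i-\omega_j)/\delta_{ij}$, and both coefficients equal $(c_j-c_i)/\delta_{ij}<0$.
- If $\delta_{ij}=0$, then $c_i>c_j$ forces $\omega_i>\omega_j$. Both coefficients are negative for large $\theta_{ij}$.

So for every nonzero $X\in\mathcal L$, at least one of $q(X)$ and $q(\mathrm iX)$ is negative.

Since $Z$ has positive dimension at $A_0$, it contains a nonconstant holomorphic curve
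$$
A(\zeta)=A_0+\zeta^\nu X+O(|\zeta|^{\nu+1}),\qquad\nu\ge1,\quad X\in\mathcal L\setminus\{0\}.
$$
This also holds when $Z$ is singular at $A_0$, by the Puiseux parametrization. Choose $\beta\in\{1,\mathrm i\}$ with $q(\beta X)<0$, and let $\zeta\to0$ along a ray on which $\zeta^\nu=|\zeta|^\nu\beta$. By (9),
$$
f(A(\zeta))\le f(A_0)+|\zeta|^{2\nu}q(\beta X)+O(|\zeta|^{2\nu+1})<f(A_0)
$$
for all small nonzero $\zeta$ on this ray. ∎

*Proof of Lemma A.4.* All constants in this proof depend only on $m$ and $\kappa$, and Lipschitz constants refer to the operator norm. Let $\mathcal K'=\{S:\frac12I\preceq S\preceq2\kappa I\}$. Block Cholesky factorization writes each $S\in\mathcal K'$ uniquely as
$$
S=\Delta\,e^{Y}e^{Y^\top}\Delta,
$$
where $\Delta$ is block-diagonal positive definite and $Y$ is strictly block lower triangular. The blocks of $\Delta$ are the square roots of the successive Schur-complement pivots, whose spectra lie in $[\frac12,2\kappa]$. The matrix $Y$ is the logarithm of a block unit triangular matrix, and that series has fewer than $m$ terms.

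Thus $\Delta$, $\Delta^{-1}$ and $Y$ are obtained from $S$ by $O_m(1)$ block extractions, sums and products, together with inverses and square roots of those pivots. They are bounded and Lipschitz on $\mathcal K'$, uniformly in $d$.

Let $D=\operatorname{diag}(t^{j-1}I_{d_j})$, where $d_j$ are the block sizes, and define
$$
Y_t=D^2YD^{-2},\qquad N_t=\exp(Y-Y_t^\top),\qquad\Psi_t(S)=\Delta N_tN_t^\top\Delta .
$$
The matrix
$$
D(Y-Y_t^\top)D^{-1}=DYD^{-1}-(DYD^{-1})^\top
$$
is skew-symmetric, so $Q=DN_tD^{-1}$ is orthogonal. The matrix $C=D\Delta^{-1}$ is block-diagonal positive definite, and
$$
C\,\Psi_t(S)\,C=DN_tN_t^\top D=QD^2Q^\top .
$$
This has the required spectrum. It remains to solve $\Psi_t(S)=\Sigma$.

For $i>j$, the $(i,j)$ block of $Y_t$ is $t^{2(i-j)}Y_{ij}$. So the map $S\mapsto Y_t$ has supremum norm and Lipschitz constant $O(t^2)$. Replacing $Y_t$ by zero turns $\Psi_t(S)$ into $S$, and the matrix exponential has bounded first and second derivatives on bounded sets. Hence $S\mapsto\Psi_t(S)-S$ also has supremum norm and Lipschitz constant $O(t^2)$. Fix $t$ so that both are at most $\frac12$.

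For $\Sigma\in\mathcal K$, the map $S\mapsto\Sigma+S-\Psi_t(S)$ is then a contraction of $\mathcal K'$ into itself. Its fixed point satisfies $\Psi_t(S)=\Sigma$ and is a $2$-Lipschitz function of $\Sigma$. The corresponding $C$ has all the stated properties. ∎

*Proof of Lemma A.5.* Divide each token into $m_L+1$ slots of dimension $d+1$. Slot $0$ holds $(\tilde x,y)$, and the other slots start at zero. We maintain that after $l$ layers, slot $a$ of every token holds
$$
\big(A^a\tilde x,\ \tilde w^\top A^a\tilde x\big)\qquad\text{for }1\le a\le m_l .
$$
For example tokens, slot $0$ has this form too. For the query token, its first $d$ coordinates do.

Let $0\le a,b,c\le m_l$. Consider a linear head whose value is slot $a$, and whose key and query are the first $d$ coordinates of slots $b$ and $c$. The average of $\tilde x_i\tilde x_i^\top$ over the examples is $A$. So this head outputs
$$
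\big(A^{a+b+c+1}\tilde x,\ \tilde w^\top A^{a+b+c+1}\tilde x\big).
$$
Every integer from $m_l+1$ to $m_{l+1}=3m_l+1$ has the form $a+b+c+1$. One head for each new slot therefore maintains the invariant. When $n=\infty$, the example tokens are centered Gaussians, so softmax heads give the same outputs by (7).

Finally, write $1-r(\lambda)=\sum_{a=1}^{m_L}v_a\lambda^a$. Read out the last coordinate of slot $a$ of the query with weight $v_a$. The prediction is $\tilde w^\top(I-r(A))\tilde x_{\rm q}$, which is (3). ∎
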